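# A Counting Proof of the Synergistic Effect in Graph Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the synergistic effect of graph fusion embedding: adding graphs does not increase the asymptotic error of vertex classification. The proof uses second moments and the fact that a maximum of sums is at most the sum of the maxima. One argument covers binary and general graphs, dependent graphs, and any fixed number of neighbors. Read literally, the original theorem is false, as we show by two examples. We prove it with a correction to the classifier: coordinates are rounded, to a precision that may tend to zero, and all tied neighbors vote. Neither change can be omitted.

## 1. Introduction

Many data sets describe one collection of objects through several graphs, such as a citation network together with a matrix of text similarities. Graph embedding turns each vertex into a short vector, to which an ordinary classifier can be applied. One would like to know that including a further graph does no harm.

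Shen, Priebe, Larson and Trinh [1] proposed the graph fusion embedding for this purpose, building on the encoder embedding of [2]. Their main result is the *synergistic effect*. It states that the nearest-neighbor error $L_n$ with $n$ training vertices satisfies
$$
\limsup_{n\to\infty}\,\big[L_n(\mathbf A_1,\dots,\mathbf A_M)-L_n(\mathbf A_1,\dots,\mathbf A_{M_1})\big]\le 0
\qquad\text{for } 1\le M_1\le M. \tag{1}
$$
This is their Theorem 3 for block models and their Theorem 5 for general graphs. (The latter lists all $M$ graphs in both terms, an evident misprint.)

The argument in [1] first replaces the embedding by its limit. It then treats block models by cases on repeated rows, and general graphs by following the set on which class densities overlap. Two steps are missing. Nearest neighbors can be decided by fluctuations that vanish in the limit, and a smaller overlap does not imply a smaller error. Among related results, Shen [3] studies asymptotic normality and discriminant analysis for the encoder embedding of one graph. Sussman, Tang and Priebe [4] treat nearest neighbors on the spectral embedding of a random dot product graph by adapting Stone's theorem [5], which needs a growing number of neighbors.

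Here we round the embedding, so that classification reduces to a finite table with one row per grid point and one column per class. The accuracy is asymptotically the sum of the row maxima. Adding a graph splits the rows, which cannot decrease that sum. This proof of (1) needs no densities, no separation theorem, no separate treatment of block models, and no nearest-neighbor consistency theorem.

We do not prove (1) for the unmodified classifier, because it is false (Theorem 5). We keep the embedding, the graph models, the number of neighbors and the conclusion of [1], and change only the precision and the treatment of ties. We also prove the idealized version on which the argument of [1] operates, for a single nearest neighbor applied to the limit embedding (Theorem 6).

The ingredients are classical. The table estimate is the standard analysis of histogram rules, and the final inequality is the monotonicity of the Bayes error; both can be found in Devroye, Györfi and Lugosi [6]. Rounding with a random offset is known as dithering [7]. Our contribution is the reduction to these facts, together with the counterexamples. All proofs are in the appendix, and none uses a result of [1].

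## 2. Method

### 2.1. Main Algorithm

We recall the embedding of [1]. Vertices $1,\dots,n$ have known labels $Y_i\in\{1,\dots,K\}$, where $K\ge2$, and $n_k$ of them belong to class $k$. Vertex $0$ is the testing vertex. For each graph $m$ and each vertex $i=0,\dots,n$, set
$$
\mathbf Z_m(i,k)=\frac1{n_k}\sum_{1\le j\le n,\;Y_j=k}\mathbf A_m(i,j),
\qquad
\tilde{\mathbf Z}_m(i)=\frac{\mathbf Z_m(i,\cdot)}{\|\mathbf Z_m(i,\cdot)\|},
$$
with $0/0=0$. The fusion embedding is
$$
\tilde{\mathbf Z}(i)=[\tilde{\mathbf Z}_1(i),\dots,\tilde{\mathbf Z}_M(i)]\in[-1,1]^{MK}.
$$

### 2.2. Subsequent Classification

Fix the number of neighbors $\kappa\ge1$; the experiments of [1] use $\kappa=5$. Choose any precision $\delta_n\in(0,1]$ with
$$
n\,\delta_n^{MK}\to\infty, \tag{2}
$$
for example a constant or $1/\log(n+2)$.

- **Step 1.** Draw one $U$ uniformly from $[0,1]$, independently of everything else. Round every coordinate by $q(z)=\lfloor z/\delta_n+U\rfloor$.
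- **Step 2.** Find the $\kappa$th smallest Euclidean distance from the rounded testing vertex to the rounded training vertices. Every training vertex within that distance votes.
- **Output.** The label with the most votes, or the smallest such label if there are several.

Throughout, $L_n$ is the probability that the output differs from $Y_0$. The same $\kappa$ and $\delta_n$ are used in both terms of (1).

## 3. Theory on Binary Graph

### 3.1. The Stochastic Block Model

In the degree-corrected stochastic block model (DC-SBM), the labels are i.i.d. with prior probabilities $\pi_k>0$. The degree parameters $\theta_i>0$ are i.i.d. and independent of the labels. Given these variables, each graph has independent edges
$$
\mathbf A_m(i,j)\sim\operatorname{Bernoulli}\big(\theta_i\theta_j\mathbf B_m(Y_i,Y_j)\big).
$$
The graphs may be directed or undirected, with or without self-loops, and they may depend on one another. Let $\tilde{\mathbf B}$ be obtained by scaling every row of every $\mathbf B_m$ to unit length and concatenating the matrices side by side. As in [1], this presupposes nonzero rows.

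Here and below, we make explicit that the testing vertex is a fresh draw: its label and latent variables are independent of the training data, that is, of the training labels together with the edges among training vertices.

### 3.2. The Synergistic Effect

Partition the classes into groups, two classes sharing a group when their rows of $\tilde{\mathbf B}$ are equal.

**Theorem 1.** *Under DC-SBM, inequality (1) holds. If also $\delta_n\to0$, then*
$$
\lim_{n\to\infty}L_n(\mathbf A_1,\dots,\mathbf A_M)=1-\sum_{\text{groups }S}\ \max_{k\in S}\pi_k .
$$

Thus the limit is zero exactly when the rows of $\tilde{\mathbf B}$ are distinct. A new graph lowers the limit exactly when it splits a group.

## 4. Extension to General Graphs

### 4.1. A General Graph Model

We use the general model of [1], with its conditioning written out. Let $V_i$ denote all information attached to vertex $i$, including $Y_i$. The $V_i$ are i.i.d., and each class has probability $\pi_k>0$.

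For each $m$ and $i$, conditionally on $V_i$ and all labels, the entries $\mathbf A_m(i,j)$ with $j\ne i$ are independent. They have means $a_m(V_i,Y_j)$ and finite variances $\sigma_m^2(V_i,Y_j)$. The diagonal entries of each graph have a law that does not depend on $i$ or $n$. The graphs may again depend on one another. Define
$$
\mu_m(i)=\frac{a_m(V_i,\cdot)}{\|a_m(V_i,\cdot)\|},\qquad \mu(i)=[\mu_1(i),\dots,\mu_M(i)],
$$
where, as in [1], the denominators are taken to be nonzero.

### 4.2. Convergence under General Graph

**Theorem 2.** *Under the general graph model,*
$$
\varepsilon_n:=\max_{0\le i\le n}\operatorname{Prob}\big(q(\tilde{\mathbf Z}(i))\ne q(\mu(i))\big)\to0 .
$$

After rounding, almost every vertex therefore sits exactly at its limit position. These limit positions are i.i.d.

### 4.3. Vertex Classification under General Graph

The main result is the following.

**Theorem 3 (synergistic effect).** *Under the general graph model, for every $1\le M_1\le M$,*
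$$
\limsup_{n\to\infty}\,\big[L_n(\mathbf A_1,\dots,\mathbf A_M)-L_n(\mathbf A_1,\dots,\mathbf A_{M_1})\big]\le 0 .
$$

The separation criterion of [1] is not needed for Theorem 3, but it follows from the same estimate. Let $h_k$ be the density of $\mu(0)$ given $Y_0=k$, with respect to a common dominating measure $\nu$. The law of $\mu(0)$ is always such a measure.

**Theorem 4.** *Under the general graph model, if $\delta_n\to0$, then*
$$
\lim_{n\to\infty}L_n(\mathbf A_1,\dots,\mathbf A_M)=1-\int\max_k\pi_kh_k\,d\nu .
$$
*The limit is zero if and only if $\sum_{k<l}h_kh_l=0$ holds $\nu$-almost everywhere.*

In this case the upper limit in (1) is an ordinary limit, as written in [1].

## 5. The Unmodified Classifier

Let $L_n^\circ$ be the error of the $\kappa$-nearest-neighbor rule applied directly to $\tilde{\mathbf Z}$. The next theorem holds whether distance ties are broken by index or all tied neighbors vote.

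**Theorem 5.**

*(a) There are two block model graphs, independent given the labels, such that for every fixed $\kappa$,*
$$
\limsup L_n^\circ(\mathbf A_1)\le0.3,\qquad \liminf L_n^\circ(\mathbf A_1,\mathbf A_2)\ge0.9 .
$$

*(b) There are two general graphs, with $\tilde{\mathbf Z}=\mu$ whenever all $n_k>0$, such that for $\kappa=5$,*
$$
\lim L_n^\circ(\mathbf A_1)=0.106848<0.117376=\lim L_n^\circ(\mathbf A_1,\mathbf A_2).
$$
*The same limits hold after rounding with $\delta_n\to0$, if distance ties are broken by index.*

Part (a) shows that rounding cannot be omitted from Section 2.2, and part (b) shows that the tie rule cannot be omitted. Part (b) also shows that the five-neighbor statement fails even when the embedding is replaced by its limit. With one neighbor, that idealized statement is true.

**Theorem 6.** *Under the general graph model, inequality (1) holds for the error of the one-nearest-neighbor rule applied to the unrounded points $\mu(i)$, with ties broken by index.*

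## 6. Discussion

The proof of Theorem 3 uses little about the encoder. It needs a bounded embedding that converges vertex by vertex and whose training rows are computed from the training data. It also needs a new graph to append coordinates without altering the old ones. This last property is the source of the synergistic effect.

One question left open is which further assumptions make (1) true without rounding. By Theorem 5(a), independence of the graphs is not enough.

## Appendix A. Theorem Proofs

The proofs of Theorems 2 and 3 form the complete proof of the synergistic effect. They use nothing else in this appendix.

### Proof of Theorem 1

Take $V_i=(Y_i,\theta_i)$. Given $V_i$ and the labels, the off-diagonal entries of row $i$ are independent Bernoulli variables with means $\theta_iE(\theta_0)\mathbf B_m(Y_i,Y_j)$. So DC-SBM is a general graph model with $\mu(i)=\tilde{\mathbf B}(Y_i,\cdot)$. Apply Theorems 3 and 4, with $\nu$ the counting measure on the distinct rows of $\tilde{\mathbf B}$. ∎

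### Proof of Theorem 2

Condition on $V_i$ and the labels. Apart from a possible diagonal term of size at most $|\mathbf A_m(i,i)-a_m(V_i,k)|/n_k$, the difference $\mathbf Z_m(i,k)-a_m(V_i,k)$ has mean zero and variance at most $\sigma_m^2(V_i,k)/n_k$. Since $n_k/n\to\pi_k>0$, Chebyshev's inequality shows that this difference is $O_P(n^{-1/2})$. The inequality
$$
\left\|\frac z{\|z\|}-\frac a{\|a\|}\right\|\le\frac{2\|z-a\|}{\|a\|}
$$
then gives $\|\tilde{\mathbf Z}(i)-\mu(i)\|_1=O_P(n^{-1/2})$. The probability bounds are the same for every $i$, because the laws of $V_i$ and $\mathbf A_m(i,i)$ do not depend on $i$.

For fixed real numbers $s,t$, we have $\operatorname{Prob}(q(s)\ne q(t))\le|s-t|/\delta_n$. Also $\sqrt n\,\delta_n\to\infty$, by (2) and $MK\ge2$. Hence
$$
\varepsilon_n\le\max_iE\min\big\{1,\ \|\tilde{\mathbf Z}(i)-\mu(i)\|_1/\delta_n\big\}\to0. \qquad ∎
$$

### Proof of Theorem 3

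Given $U$, the map $q$ takes at most $N=(4/\delta_n)^{MK}$ values $x$ on $[-1,1]^{MK}$, and $N=o(n)$ by (2). Consider the two tables
$$
p(x,k)=\operatorname{Prob}\big(q(\mu(0))=x,\ Y_0=k\mid U\big),\qquad
\hat p(x,k)=\tfrac1n\,\#\{1\le i\le n:\ q(\tilde{\mathbf Z}(i))=x,\ Y_i=k\}.
$$
Replacing every $\tilde{\mathbf Z}(i)$ by $\mu(i)$ changes $\hat p$ by at most $2\varepsilon_n$ in expected $\ell^1$ norm. Given $U$, each entry is then a binomial proportion with mean $p(x,k)$ and variance at most $p(x,k)/n$. By Cauchy–Schwarz,
$$
E\|\hat p-p\|_1\le2\varepsilon_n+\sqrt{KN/n}. \tag{3}
$$

Let $g(x)$ be the label that the classifier assigns to the grid point $x$. If at least $\kappa$ training vertices lie at $x$, they are exactly the voters, so $g(x)$ maximizes $\hat p(x,\cdot)$. Otherwise every $\hat p(x,k)$ is below $\kappa/n$. In both cases $\hat p(x,g(x))\ge\max_k\hat p(x,k)-\kappa/n$, and therefore
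$$
0\le\max_kp(x,k)-p(x,g(x))\le\sum_k|\hat p(x,k)-p(x,k)|+\frac\kappa n. \tag{4}
$$

The function $g$ is determined by $U$ and the training data, which are independent of $V_0$. Thus
$$
\operatorname{Prob}\big(g(q(\mu(0)))=Y_0\big)=E\sum_xp(x,g(x)),
$$
and this differs from $1-L_n$ by at most $\varepsilon_n$. Summing (4) over $x$ and using (3) and Theorem 2,
$$
\Big|\,1-L_n-E\sum_x\max_kp(x,k)\Big|\le3\varepsilon_n+\sqrt{\frac{KN}n}+\frac{\kappa N}n\to0. \tag{5}
$$

Now write $x=(u,v)$, where $u$ holds the coordinates of the first $M_1$ graphs. Estimate (5) applies equally to those graphs alone, whose table is $\sum_vp((u,v),k)$. The theorem follows from
$$
\sum_u\max_k\sum_vp((u,v),k)\ \le\ \sum_u\sum_v\max_kp((u,v),k). \qquad ∎
$$

### Proof of Theorem 4

The number $\alpha=\int\max_k\pi_kh_k\,d\nu$ is the best accuracy of a function of $\mu(0)$, attained by $f=\arg\max_k\pi_kh_k$. Given $U$, the number $\alpha_n=\sum_x\max_kp(x,k)$ is the best accuracy of a function of $q(\mu(0))$. So $\alpha_n\le\alpha$.

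Fix $\gamma>0$. By inner regularity, there are compact sets $C_k\subseteq f^{-1}(k)$ whose union contains $\mu(0)$ with probability at least $1-\gamma$. These sets are a positive distance apart. For small $\delta_n$ and every $U$, no rounding cell meets two of them, so some function of $q$ agrees with $f$ on their union. Hence $\alpha_n\ge\alpha-\gamma$ for large $n$, and (5) gives $L_n\to1-\alpha$.

Finally,
$$
1-\alpha=\int\Big(\sum_k\pi_kh_k-\max_k\pi_kh_k\Big)d\nu .
$$
The integrand is nonnegative, and it vanishes exactly where at most one $h_k$ is positive. ∎

### Proof of Theorem 5

**(a)** Take directed graphs without self-loops, with $\theta_i=1$, priors $(0.9,\,0.1)$, and
$$
\mathbf B_1=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad
\mathbf B_2=\begin{bmatrix}1&1\\3/4&3/4\end{bmatrix}.
$$
When $n_1\ge2$, the first graph embeds every vertex at $(1,0)$. With $\mathbf A_1$ alone, the voters are then a fixed set: all training vertices, or the first $\kappa$. By Markov's inequality, class 2 holds at least half of a fixed set with probability at most $0.2$. The error is therefore at most $0.1+0.2+o(1)$.

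With both graphs, only $\mathbf A_2$ contributes to distances. Condition on labels with $Y_0=1$ and $n_1,n_2\ge n/20$; this event has probability tending to $0.9$. The rows of $\mathbf Z_2$ are

- $(1,1)$ for the testing vertex;
- $(1-1/n_1,\,1)$ for each training vertex of class 1;
- $(s/n_1,\,t/n_2)$ for a training vertex of class 2, where $s\sim\operatorname{Bin}(n_1,3/4)$ and $t\sim\operatorname{Bin}(n_2-1,3/4)$, all these variables being independent.

After normalization, the distance of a nonzero row from the testing vertex is a strictly decreasing function of the ratio of its smaller coordinate to its larger one.

Call a class 2 vertex *close* if $|t-3n_2/4|\le\sqrt n$ and $|s-tn_1/n_2|\le1/2$. The coordinates of a close vertex differ by at most $1/(2n_1)$, and for large $n$ they exceed $1/2$. Their ratio thus exceeds $1-1/n_1$. So a close vertex is strictly nearer to the testing vertex than every class 1 vertex.

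The first condition has probability at least $1/2$, by Chebyshev's inequality. Given such a $t$, the second is met by an integer within $O(\sqrt n)$ of the mean of $s$. By the de Moivre–Laplace local limit theorem, $s$ takes that value with probability at least $c/\sqrt n$, for a constant $c>0$. The number of close vertices is therefore binomial with mean tending to infinity, and it is at least $\kappa$ with probability tending to one. In that case every voter belongs to class 2, and the testing vertex is misclassified.

**(b)** Give each vertex independent attributes $X_{i1}\sim\operatorname{Uniform}[0,1]$ and $X_{i2}\sim\operatorname{Bernoulli}(1/2)$. Given these, let $Y_i=2$ with probability $X_{i2}/5$, and $Y_i=1$ otherwise. For all $i,j$, set
$$
\mathbf A_m(i,j)=\begin{cases}1,&Y_j=1,\\ X_{im},&Y_j=2.\end{cases}
$$
Once both classes occur in the training set, $\mathbf Z_m(i,\cdot)=(1,X_{im})$ and $\tilde{\mathbf Z}=\mu$. We may therefore compute the limits using $\mu$. Almost surely there are no distance ties.

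If the testing label and five votes are independent, each equal to 2 with probability $r$, the error is
$$
e(r)=r+(1-2r)\operatorname{Prob}\big(\operatorname{Bin}(5,r)\ge3\big).
$$
With $\mathbf A_1$ alone, the neighbors are chosen independently of the labels, so the error tends to $e(1/10)=0.106848$. With both graphs, the neighbors are determined by the attributes, and all five share the value $X_{02}$ with probability tending to one. The error then tends to
$$
\tfrac12e(0)+\tfrac12e(1/5)=0.117376 .
$$
Both descriptions of the neighbors remain valid after rounding with $\delta_n\to0$ and breaking ties by index. ∎

### Proof of Theorem 6

This supplementary result uses one classical lemma ([5]; see [6, Lemma 5.4]). Let $X_0,\dots,X_n$ be i.i.d. in $\mathbb R^d$, and let $J\ge1$ be the smallest index of a nearest neighbor of $X_0$. Then $E|f(X_J)-f(X_0)|\to0$ for every bounded Borel function $f$.

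Take $X_i=\mu(i)$. Let $\mathbf e_k$ be the $k$th unit vector of $\mathbb R^K$, and put $\eta(x)=E(\mathbf e_{Y_0}\mid X_0=x)$. Given the points, the labels are independent. By the lemma,
$$
\operatorname{Prob}(Y_J\ne Y_0)=1-E\langle\eta(X_0),\eta(X_J)\rangle\ \to\ 1-E\|\eta(X_0)\|^2,
$$
which is the formula of Cover and Hart [8]. Since conditional expectation minimizes mean squared error, the limit equals
$$
\min_fE\|\mathbf e_{Y_0}-f(\mu(0))\|^2 ,
$$
taken over Borel functions $f$. Using only the first $M_1$ graphs restricts this minimum to functions of the first $M_1K$ coordinates, which cannot decrease it. ∎
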